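# Fat-Tree Codes: Optimal Recovery Threshold and Output-Sensitive Decoding for Sparse Matrix Multiplication with Random Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed computation of a sparse product $C=A^{\intercal}B$ that is divided into $d=mn$ blocks. The sparse code of Wang, Liu and Shroff recovers $C$ from $\Theta(d)$ workers in time $O(nnz(C)\ln d)$. We construct a code that needs *exactly* $d$ workers with high probability and decodes in time $O(nnz(C)\ln d+(d\ln d)^{3/2})$. Every worker computes a single matrix product, which involves $O(\ln d)$ blocks. For $d^{-1/40}\le\varepsilon\le1$, a second code needs $\lceil(1+\varepsilon)d\rceil$ workers and decodes in expected time $O(nnz(C)\ln(2/\varepsilon)+(d\ln d)^{3/2})$. Both coefficients of $nnz(C)$ have optimal order among block-linear schemes whose decoders read whole results and never output a wrong matrix. The results hold for large $d$ and exact arithmetic, when the inputs and the stragglers are independent of the random code.

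## I. Introduction

A master node wishes to compute $C=A^{\intercal}B$, where $A\in\mathbb R^{s\times r}$ and $B\in\mathbb R^{s\times t}$, with the help of $N$ workers. It cuts $A$ into $m$ submatrices and $B$ into $n$ submatrices, so that $C$ has $d=mn$ blocks. Each worker returns a matrix of the size of one block. Some workers, the stragglers, are slow, and coding lets the master finish without them. The number of results it must wait for is the *recovery threshold*. This number is at least $d$, and the polynomial code [2] attains $d$.

The polynomial code mixes all $d$ blocks in every task, which makes sparse data dense. Wang, Liu and Shroff [1] addressed this with the *sparse code*, whose tasks involve $O(\ln d)$ blocks on average. Their main theorem gives threshold $\Theta(d)$ with high probability and decoding time $O(nnz(C)\ln d)$, where $nnz$ counts nonzero entries.

### A. Motivation: Threshold versus Decoding Time

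Call the number of blocks in a task its *weight*. The earlier low-weight codes known to us fall into two groups.

The first group attains threshold $d$ but relies on a general linear solver.

- Dimakis, Prabhakaran and Ramchandran [3] showed that logarithmic weight suffices for $d$ coded symbols to have full rank. Their decoder uses $O(d^2\ln d)$ operations per vector of $d$ entries.
- Full rank at $d$ workers is also studied in [1] and [4], and empirically for sparse Khatri–Rao codes in [5].
- Das, Ramamoorthy, Love and Brinton [6] tolerate every set of $N-d$ stragglers. They show that this requires weight at least $d(N-d+1)/N$, which is linear in $d$ when $N=2d$.

The second group decodes quickly by peeling but needs extra workers.

- This group contains the sparse code, LT codes [7], [8] and factored LT codes [9]. Their weights are logarithmic only on average.
- Raptor codes [10] use $O(d\ln(1/\varepsilon))$ block operations with $(1+\varepsilon)d$ results. Their precoded symbols combine many blocks, so this count gives neither low weight nor a bound in terms of $nnz(C)$.

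This leaves two questions. *Can a low-weight code attain threshold exactly $d$ with decoding time nearly linear in $nnz(C)$? How much decoding time can extra workers save?*

### B. Main Contribution

We answer both questions for stragglers that are independent of the code. Up to an additive cost that depends only on $d$, our *fat-tree code* keeps the decoding time of [1] and improves three other parameters:

- The threshold falls from $\Theta(d)$ to $d$.
- The weight is $O(\ln d)$ for every worker.
- Each worker stores one coded submatrix of each input and multiplies them once, as in the polynomial code.

A second code removes the factor $\ln d$ from the expected decoding time at threshold $\lceil(1+\varepsilon)d\rceil$, for every fixed $\varepsilon\in(0,1]$. A matching lower bound, in the model of Section II, determines the trade-off between extra workers and decoding time.

The construction places cells of $\Theta(\ln d)$ blocks on the vertices of a bounded-degree graph. A task involves one cell or parts of two adjacent cells. The graph is connected well enough to even out the random numbers of results that reach the cells. Its separators are also small enough for fast elimination. Sparse parts of the output are decoded cell by cell.

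Several ingredients are borrowed. Coding over overlapping classes appears in [11]. The graph is a butterfly version of Leiserson's fat-tree [12], and our flow resembles Valiant's two-phase routing [13]. The passage from perfect matchings to full rank follows [1], [3]. The decoder uses rational interpolation as in algebraic syndrome decoding, the small-component idea of Beck [14], nested dissection [15] and Strassen's algorithm [16]. Sparse recovery has been applied to matrix products before, for example by Pagh [17].

## II. Preliminary

Write $A=[A_1,\dots,A_m]$, $B=[B_1,\dots,B_n]$ and $C_{ij}=A_i^{\intercal}B_j$. By transposing $C$ if necessary, assume $m\le n$. In a *block-linear scheme*, worker $k$ returns
$$\tilde C_k=\sum_{i,j}w^k_{ij}C_{ij},$$
where the coefficients may be random but do not depend on $A$ and $B$. The weight of the task is its number of nonzero coefficients. The scheme is *single-product* if every task has the form $(\sum_i a_iA_i)^{\intercal}(\sum_j b_jB_j)$. We write $M$ for the coefficient matrix of the finished workers.

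As in the analysis of [1], the set of finished workers is independent of the coefficients. Matrices are stored as lists of nonzero entries. Exact arithmetic operations, comparisons and dictionary operations have unit cost.

The master knows $M$ and chooses which finished results to read. It reads a chosen result in full, at cost $nnz(\tilde C_k)$, and learns nothing about the others. A decoder either outputs $C$ or declares failure. It never outputs a wrong matrix.

### A. Main Results

Fix an integer $\kappa\ge1$. In Theorems 1 and 2, $d$ is sufficiently large in terms of $\kappa$, and the implied constants depend only on $\kappa$.

**Theorem 1.** *There is a single-product scheme with all weights $O(\ln d)$ and the following property. For every fixed input and every fixed set of $d$ workers, with probability at least $1-d^{-\kappa}$ the master recovers $C$ from these workers in time*
$$O\big(nnz(C)\ln d+(d\ln d)^{3/2}\big).$$
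*The expected running time obeys the same bound.*

**Theorem 2.** *Let $d^{-1/40}\le\varepsilon\le1$. There is a single-product scheme with expected weight $O(\ln d)$, maximum weight $O(\varepsilon^{-1}\ln d)$ and the following property. For every fixed input and every fixed set of $\lceil(1+\varepsilon)d\rceil$ workers, the master recovers $C$ with probability at least $1-d^{-\kappa}$. Its expected running time is*
$$O\big(nnz(C)\ln(2/\varepsilon)+(d\ln d)^{3/2}\big).$$

**Theorem 3.** *Let $d\ge2$, $0\le\Delta\le d$, $K=d+\Delta$, $N\ge2K$ and $s\ge r$. Suppose that a block-linear scheme recovers each input from a uniformly random set of $K$ workers with probability at least $1-1/d$. For every integer $1\le\zeta\le rt/d^2$ there is an input with $nnz(C)=\zeta d$ for which the following holds. If the master reads $T\cdot nnz(C)$ nonzero entries in expectation, then:*

1. *$T\ge\max\{\tfrac12,\ \tfrac18\ln\frac{d}{2\Delta+4}\}$.*
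2. *The expected average weight is at least $\tfrac18\ln(d/2)$.*
3. *If all weights are at most $w_{\max}$, then $T+(\Delta+2)w_{\max}/d\ge\tfrac14\ln(d/2)$.*

Apply Theorem 1 when $\Delta<d^{39/40}$, and Theorem 2 with $\varepsilon=\Delta/d$ otherwise. Together with Theorem 3, this shows that the best coefficient of $nnz(C)$ at threshold $d+\Delta$ is
$$\Theta\Big(\ln\Big(2+\frac d{\Delta+1}\Big)\Big).$$
The expected weights of both codes have optimal order. By part 3, maximum weight $\Omega(\varepsilon^{-1}\ln d)$ is necessary whenever the coefficient is $o(\ln d)$.

**Table I. Comparison of coding schemes.** The first two thresholds hold for every straggler pattern, and the others are probabilistic. Additive costs that depend only on $d$ are omitted.

| Scheme | Threshold | Single product | Weight | Decoding time |
|---|---|---|---|---|
| Polynomial [2] | $d$ | yes | $d$ | $\tilde O(rt)$ |
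| Minimum weight [6] | $d$ | yes | $\Theta(d)$ if $N=2d$ | general solver |
| Decentralized [3] | $d$ | no | $O(\ln d)$ | general solver |
| Sparse code [1] | $\Theta(d)$ | no | $O(\ln d)$ on average | $O(nnz(C)\ln d)$ |
| LT [7] | $d+O(\sqrt d\ln^2d)$ | no | $O(\ln d)$ on average | $O(nnz(C)\ln d)$ |
| Factored LT [9] | near $d$ | yes | $O(\ln d)$ on average | $O(rt\ln d)$ |
| **Theorem 1** | $d$ | yes | $O(\ln d)$ | $O(nnz(C)\ln d)$ |
| **Theorem 2** | $\lceil(1+\varepsilon)d\rceil$ | yes | $O(\ln d)$ on average | $O(nnz(C)\ln\frac2\varepsilon)$ expected |

Our additive term covers all work on the coefficient matrix. The corresponding work in [1], a rank test and linear solves with $M$, is not counted in the decoding time there. The term can be dropped when $nnz(C)\ge(d\ln d)^{3/2}$.

## III. Fat-Tree Codes

We illustrate two of the mechanisms on a small example, and then define the code and its decoder.

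### A. Motivating Example

Let $m=2$ and $n=4$. If each worker returns a combination of one row of blocks, then eight results suffice only when each row receives exactly four.

Now let two of the eight workers combine the blocks in the rectangle $\{1,2\}\times\{3,4\}$. This is still a single product, and each such result can serve either row. For generic coefficients, the other six results may then split as $(4,2)$, $(3,3)$ or $(2,4)$. Shared tasks thus move a surplus of equations from one place to another.

Next let the tasks in row 1 be $\sum_jC_{1j}/(\beta_k+j)$. Suppose that at some entry only $C_{1j}$ is nonzero, with value $\theta$. Two results give $y_k=\theta/(\beta_k+j)$ for $k=1,2$, and hence
$$j=\frac{y_2\beta_2-y_1\beta_1}{y_1-y_2},\qquad\theta=y_1(\beta_1+j).$$
So a sparse entry can be found without solving the whole system.

### B. General Fat-Tree Code

**Definition 1** (Fat-tree). The graph $\Gamma_H$ has levels $0,\dots,H$. Level $h$ consists of the pairs of words $(u,z)\in[4]^{H-h}\times\{0,1\}^h$. The edges join $(u\gamma,z)$ to $(u,z\delta)$, for letters $\gamma\in[4]$ and $\delta\in\{0,1\}$.

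A vertex has four lower neighbors unless $h=0$, and two upper neighbors unless $h=H$. There are $q_H=2\cdot4^H-2^H$ vertices, and $q_{H+1}\le6q_H$.

Let $b=\lceil c_0\ln d\rceil$, where $c_0=c_0(\kappa)$ is a large constant. Take the largest $H$ with $q_H\le d/(400b)$, and put $q=q_H$ and $a=\lfloor q/m\rfloor$. Since $n\ge\sqrt d$, for large $d$ we have
$$\frac d{2400b}<q\le\frac d{400b},\qquad a\ge1,\qquad400ab\le n<4800ab.\tag{1}$$

We distribute the block indices $[m]\times[n]$ over the vertices in four steps. The outcome is called the *layout*.

1. **Bodies.** Reserve $24a$ disjoint *strips* $J\subset[n]$, each of size $2b$. In each row $\{i\}\times[n]$, divide the indices outside the strips as evenly as possible into $a$ or $a+1$ *bodies*, so that there are $q$ bodies in all.
2. **Placement.** Assign the bodies to the vertices by a uniformly random bijection. Let $i(v)$ be the row of the body of $v$.
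3. **Ports.** At most $12a$ edges have an endpoint in any given row. We can therefore greedily give each edge $e$ a strip $J_e$ so that edges meeting a common row get different strips. For $e=\{v,v'\}$, let $R_e=\{i(v),i(v')\}\times J_e$. Split $R_e$ into two equal *ports* $P_{e,v}$ and $P_{e,v'}$, lying in rows $i(v)$ and $i(v')$ respectively.
4. **Cells.** Distribute the unused sets $\{i\}\times J$ among the vertices of row $i$, at most 24 to each. The *cell* $V_v$ consists of the body of $v$, its ports and these sets.

The cells partition $[m]\times[n]$, and each cell lies in one row. The ports are disjoint and have size $b$ or $2b$. By (1),
$$176b\le|V_v|\le5000b,\qquad\text{and at most $60b$ elements of $V_v$ lie outside its body.}\tag{2}$$

**Definition 2** (Fat-tree code). Given the layout, each worker $k$ draws its task independently as follows.

1. Choose a *home* vertex $v$ with probability $|V_v|/d$.
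2. Choose a rectangle $I_k\times J_k$. For each edge $e$ at $v$, it is $R_e$ with probability $b/(4|V_v|)$, and we then speak of a *task on $e$*. With the remaining probability it is $V_v$, and we speak of an *inner task* of $v$.
3. Choose $\alpha_k$ and $\beta_k$ independently and uniformly from $[d^{\kappa+6}]$, and compute
$$\tilde C_k=\Big(\sum_{i\in I_k}\frac{A_i}{\alpha_k+i}\Big)^{\intercal}\Big(\sum_{j\in J_k}\frac{B_j}{\beta_k+j}\Big).$$

Every weight is $\Theta(\ln d)$. Call a set of $d$ tasks *regular* if $M$ is invertible, each edge carries at most $b$ tasks, and the $\beta_k$ are distinct.

Suppose that the tasks are regular. The columns of $M$ indexed by $V_v$ are independent, so $v$ has at least $|V_v|-6b\ge170b$ inner tasks. The rows are independent, so $v$ has at most $|V_v|$ inner tasks. In particular, $O(b)$ tasks meet each cell.

The decoder treats each *position* within a block separately. Let $x\in\mathbb R^d$ list the entries of the blocks $C_{ij}$ at a position. The entries of the results there form $y=Mx$. After multiplication by $\alpha_k+i(v)$, an inner task $k$ of $v$ gives the value at $\beta_k$ of
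$$\Phi_v(X)=\sum_{(i,j)\in V_v}\frac{x_{ij}}{X+j}.$$

**Local step.** Let $\sigma=61b$, and use the first $2\sigma+1$ inner tasks of $v$. The step tries a sequence of candidates for the restriction of $x$ to $V_v$. The first candidate is zero. Then, for $g=1,2,4,\dots$, with the last value capped at $\sigma$, it does the following.

- Find polynomials $F$ and $G\ne0$ with $\deg F<g$ and $\deg G\le g$, such that $F=\Phi_vG$ at the first $2g$ points.
- Reduce $F/G$ to lowest terms. The candidate has entry $F(-j)/G'(-j)$ if $-j$ is a simple root of $G$, and entry zero otherwise.

The step accepts the first candidate that reproduces all $2\sigma+1$ values. If there is none, $v$ is *unresolved*. Cells whose values are all zero need not be visited.

Put $\ell_0=\lceil(\ln d)/10\rceil$. For a set $S$ of vertices, let $M_S$ consist of the columns of $M$ in the cells of $S$, with the zero rows removed. It has full column rank.

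> **Algorithm 1** (master node's protocol).
>
> 1. Declare failure unless the $d$ tasks are regular. Compute a left inverse of $M_S$ for every connected set $S$ of at most $\ell_0$ vertices.
> 2. Read the results and group their entries by position. For each position with $y\ne0$:
>    - Run the local step, and find the connected components $S$ of the set of unresolved vertices.
>    - If some $|S|>\ell_0$, or if $\sum_S|S|^2>q$, defer the position.
>    - Otherwise subtract the contribution of the accepted candidates from $y$, and apply the left inverse of each $M_S$. Together with the accepted candidates, this gives a vector $x'$.
>    - Output $x'$ if $Mx'=y$, and defer the position if not.
> 3. Solve all deferred positions together by the elimination of Lemma 4 below.

If the tasks are regular, then $M$ is invertible and the output is correct for every input.

## IV. Theoretical Analysis

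We show that $d$ tasks are regular with high probability, bound the running time, and then design the code of Theorem 2. The lemmas and Theorem 3 are proved in the Appendix.

### A. Full Rank Probability

**Lemma 1** (Full rank). *For every layout, $d$ independent tasks are regular with probability at least $1-d^{-\kappa-1}$.*

The number of tasks with home $v$ differs randomly from $|V_v|$. The proof cancels all these differences by a flow in $\Gamma_H$ whose variance on each edge is $O(b)$. The $\Theta(b)$ tasks on an edge can carry this flow. This yields a perfect matching between tasks and blocks.

### B. Decoding Complexity

**Lemma 2** (Local step). *Fix $x$, and let $\nu_v$ be its number of nonzero entries in $V_v$. For regular tasks, the local step at $v$ costs $O(b\nu_v)$ and leaves $v$ unresolved only if $\nu_v>\sigma$. The probability that the tasks are regular and some cell accepts a wrong candidate is at most $d^{-\kappa-3}$.*

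**Lemma 3** (Small components). *There is a constant $\rho_0=\rho_0(\kappa)>0$ with the following property. Let $\mathcal H$ be a uniformly random set of $\rho q$ vertices, where $\rho\le\rho_0$. With probability at least $1-d^{-\kappa-3}$, every component $S$ of $\mathcal H$ has at most $\ell_0$ vertices, and $\sum_S|S|^2=O(\rho q)$.*

**Lemma 4** (Elimination). *Step 1 of Algorithm 1 takes time $O((db)^{3/2})$. For regular tasks, $Mx=y$ can be solved for $p$ right-hand sides in total time $O(p\,d\,b^{0.81}+(db)^{3/2})$.*

*Proof of Theorem 1.* If the tasks are not regular, the master stops after step 1. Suppose that they are regular. Each column of $M$ has $O(b)$ nonzero entries, so reading the results costs $O(b\cdot nnz(C))$. By Lemma 4, we may charge $O(db)$ to each deferred position, apart from one additive term $O((db)^{3/2})$.

Fix a position at which $x$ has $\nu\ge1$ nonzero entries. Applying a left inverse costs $O(b^2|S|^2)$. Multiplying $M$ by a vector costs $O(b)$ per nonzero entry. Because of the test $\sum_S|S|^2\le q$, the position always costs $O(db)$.

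Suppose that no wrong candidate is accepted and that all components have at most $\ell_0$ vertices. We claim that the cost is then
$$O\Big(b\nu+b^2\sum_S|S|^2\Big).\tag{3}$$
If $\sum_S|S|^2>q$, this follows from $db=O(qb^2)$. Otherwise, note that a task meeting the cells of a component meets no other unresolved cell. The left inverses therefore give $x'=x$, and (3) follows.

Call a body *heavy* if $x$ has more than $b$ nonzero entries in it. The number $\rho q$ of heavy bodies is at most $\nu/b$. The vertices that receive them form a uniformly random set $\mathcal H$. By (2) and Lemma 2, every unresolved vertex lies in $\mathcal H$.

If $\rho>\rho_0$, then $\nu=\Omega(d)$, so the position costs $O(db)=O(b\nu)$. If $\rho\le\rho_0$, then Lemmas 2 and 3 and (3) give cost $O(b\nu)$, except with probability $2d^{-\kappa-3}$.

Let $Z$ count the exceptional positions, so that $\mathbb EZ\le2d^{-\kappa-3}nnz(C)$. The total time is
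$$O\big(b\cdot nnz(C)+Zdb+(db)^{3/2}\big),$$
which proves the bound on the expectation. By Markov's inequality, $Z\le nnz(C)/d$ except with probability $2d^{-\kappa-2}$. Adding the failure probability in Lemma 1 gives at most $d^{-\kappa}$. ∎

**Remark 1.** For dense outputs, the master can defer all $rt/d$ positions at once. The time is then $O(rt(\ln d)^{0.81}+(d\ln d)^{3/2})$.

### C. Optimal Design with Extra Workers

With extra workers, we use many small fat-tree codes, whose weights are only $O(\ln(2/\varepsilon))$. A few of them fail. Heavier tasks repair the failures, and the master reads only those that it needs.

Let $c_1$ be a large absolute constant, and set
$$D=\lceil c_1\varepsilon^{-3}\rceil,\qquad w_0=\lceil1000\,\varepsilon^{-1}\ln(2/\varepsilon)\rceil,\qquad w_\ell=4^\ell w_0.$$
Let $L$ be the least positive integer with $\varepsilon w_L\ge32(\kappa+2)\ln d$. Then $w_L=O(\varepsilon^{-1}\ln d)$. Put $p_0=1-\varepsilon/4$ and $p_\ell=\varepsilon2^{-\ell}/8$ for $1\le\ell<L$. Let $p_L\ge\varepsilon/8$ be the remaining probability.

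**Definition 3** (Layered code). Relabel $B_1,\dots,B_n$ by a uniformly random permutation $\pi$. Divide each row of blocks into *groups* with sizes in $[D,2D)$. Give a group of size $D'$ its own fat-tree code, with parameters $(m,n,\kappa)=(1,D',1)$. Each worker independently chooses a uniform row $i$, and a class $\ell$ with probability $p_\ell$.

- In class 0, it chooses a group of row $i$ with probability proportional to its size, and draws a task of that group's code.
- In class $\ell\ge1$, it computes $A_i^{\intercal}\sum_{j\in J}B_j$ for a uniformly random $w_\ell$-subset $J\subset[n]$.

A group of size $D'$ is *good* if it has at least $D'$ finished tasks and the first $D'$ of them are regular. In a given row, let $U_0$ be the union of the groups that are not good. Obtain $U_\ell$ from $U_{\ell-1}$ by deleting each $j$ for which some finished class-$\ell$ task of the row has $J\cap U_{\ell-1}=\{j\}$.

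**Lemma 5** (Repair). *For $\lceil(1+\varepsilon)d\rceil$ finished workers, with probability at least $1-d^{-\kappa}$ every row satisfies*
$$|U_{\ell-1}|\le\theta_\ell:=\frac n{2^\ell w_\ell}\quad(1\le\ell\le L),\qquad U_L=\emptyset.\tag{4}$$

*Proof of Theorem 2.* The maximum weight is $O(\varepsilon^{-1}\ln d)$. The expected weight is at most $O(\ln D)+\varepsilon w_L/4=O(\ln d)$.

The master runs Algorithm 1 on every group that has enough tasks. Condition on $\pi$ and on the allocation of workers to groups, and apply Theorem 1 to each group. The total expected cost is
$$O\big(nnz(C)\ln D+(d/D)(D\ln D)^{3/2}\big).$$
This is within the claimed bound, since $\ln D=O(\ln(2/\varepsilon))$ and $D\le d$.

The master next computes the sets $U_\ell$, in time $O(dw_L)=O(d^{3/2})$. It declares failure if (4) is violated. Otherwise, for $\ell=1,\dots,L$, it recovers each block of $U_{\ell-1}\setminus U_\ell$ by reading one class-$\ell$ result and subtracting known blocks.

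In each row, the results read for this purpose have total weight at most $\sum_\ell\theta_\ell w_\ell\le n$. Their selection is independent of $\pi$. Under $\pi$, the block with any given label in row $i$ has $nnz(A_i^{\intercal}B)/n$ nonzero entries in expectation. The repair therefore has expected cost $O(nnz(C)+d)$. Lemma 5 bounds the failure probability. ∎

## V. Conclusion

For stragglers independent of the code, threshold exactly $mn$ is compatible with logarithmic weight, one product per worker and decoding time nearly linear in $nnz(C)$. In the model of Section II, the trade-off between extra workers and decoding time is determined up to constant factors and an additive term in $mn$.

The results are asymptotic, and the constants are large. We have run no experiments and make no claim about numerical stability. It remains open whether the running time of Theorem 1 can be guaranteed for inputs chosen with knowledge of the code.

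## Appendix

Besides the Chernoff bounds, we use the following standard facts.

- **Bernstein.** A sum of independent centered variables in $[-1,1]$, with total variance at most $V$, exceeds $\tau$ in absolute value with probability at most $2\exp(-\tau^2/(2V+2\tau/3))$.
- **Azuma.** A martingale with $k$ increments bounded by $c$ rises by more than $\tau$ with probability at most $\exp(-\tau^2/(2kc^2))$. This applies to a function of $k$ independent variables, or of a uniform $k$-subset, that changes by at most $c$ when one variable or element is replaced.
- **Schwartz–Zippel.** A nonzero polynomial of total degree $g$, evaluated at independent uniform elements of a set of size $Q$, vanishes with probability at most $g/Q$.
- **Rational interpolation** [18]. Given values $y_k$ at $2g$ distinct points $\beta_k$, one can find $F$ and $G\ne0$ with $\deg F<g$, $\deg G\le g$ and $F(\beta_k)=y_kG(\beta_k)$ in $O(g^2)$ operations.
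- **Strassen** [16]. Two square matrices of order $k$ can be multiplied in $O(k^{\log_27})$ operations.

### A. Proof of Lemma 1

**Step 1: a random walk.** From a vertex $v_0$, descend to level 0 and then ascend to level $H$. At each step choose a uniform lower or upper neighbor, respectively. The final vertex is uniform on level $H$, whatever $v_0$ is. Call this distribution $\mu$.

For adjacent $v,v'$, let $\phi_{vv'}(v_0)$ be the expected number of steps from $v$ to $v'$ minus the expected number from $v'$ to $v$. Then
$$\sum_{v'}\phi_{vv'}(v_0)=\mathbf 1[v=v_0]-\mu(v).\tag{5}$$
We claim that every edge satisfies
$$\sum_{v_0}\phi_{vv'}(v_0)^2\le1.\tag{6}$$
Let $v=(u,z)$ be at level $h$ and $v'$ at level $h+1$. Write $\phi_{vv'}=\phi^+-\phi^-$, where $\phi^+$ and $\phi^-$ are the probabilities of crossing the edge upward and downward.

For $i\ge0$, at most $2^i$ vertices at level $h+1+i$ can descend through the edge. Each does so with probability $4^{-i-1}$. Hence $\sum_{v_0}\phi^-(v_0)^2\le\sum_i2^i16^{-i-1}=1/14$.

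Let $\psi(v_0)$ be the probability that the descent ends at a vertex whose first word has prefix $u$. Then $\phi^+=2^{-h-1}\psi$. A descent from a uniform vertex of any level ends at a uniform vertex of level 0, so $\sum_{v_0}\psi(v_0)=q4^{h-H}\le2\cdot4^h$. Since $\psi\le1$, we get $\sum_{v_0}\phi^+(v_0)^2\le1/2$. Both $\phi^+$ and $\phi^-$ are nonnegative, so (6) follows. Moreover $\phi_{vv'}\in[-1/4,1/2]$.

**Step 2: a balancing flow.** Let $X_v$ count the tasks with home $v$, and let $X_{v,e}$ count those among them that are on $e$. Define
$$f(v,v')=\sum_{v_0}\big(X_{v_0}-|V_{v_0}|\big)\phi_{vv'}(v_0).$$
The function $f$ is antisymmetric. The numbers $X_{v_0}-|V_{v_0}|$ sum to zero, so (5) gives
$$\sum_{v'}f(v,v')=X_v-|V_v|.\tag{7}$$

Each $f(v,v')$ is a sum of $d$ independent centered variables in $[-1,1]$, one per task. By (2) and (6), its variance is at most $\sum_{v_0}|V_{v_0}|\phi_{vv'}(v_0)^2\le5000b$. Each $X_{v,e}$ is binomial with mean $b/4$. By the Bernstein and Chernoff bounds, each of the inequalities
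$$|f(v,v')|\le b/8,\qquad b/8\le X_{v,e}\le b/2\tag{8}$$
fails with probability $e^{-\Omega(b)}$, with an absolute implied constant. There are at most $2q$ edges. For large $c_0$, all of (8) therefore holds with probability at least $1-d^{-\kappa-2}$. Assume this from now on. In particular, each edge carries at most $b$ tasks.

**Step 3: a perfect matching.** Give each task unit mass at its home. Whenever $f(v,v')>0$ for an edge $e=\{v,v'\}$, each task on $e$ with home $v$ moves the fraction $f(v,v')/X_{v,e}\le1$ of its mass to $v'$. By (7), every vertex $v$ now holds mass $|V_v|$.

The mass at $v$ that comes from tasks on $e$ is at most $b\le|P_{e,v}|$. Spread it evenly over $P_{e,v}$. The ports are disjoint, so no block receives more than 1. The inner tasks of $v$ contain every block of $V_v$, and their total mass equals the capacity that remains. Use them to bring every block to exactly 1.

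We have built a doubly stochastic matrix whose support lies in that of $M$. By Birkhoff's theorem, there is a bijection $k\mapsto(i_k,j_k)\in I_k\times J_k$ from tasks to blocks.

**Step 4: the determinant.** Multiply row $k$ of $M$ by $\prod_{i\in I_k}(\alpha_k+i)\prod_{j\in J_k}(\beta_k+j)$. The determinant becomes a polynomial of degree at most $d^2$ in the $\alpha_k$ and $\beta_k$. At $\alpha_k=-i_k$ and $\beta_k=-j_k$, row $k$ has exactly one nonzero entry, in column $(i_k,j_k)$. Hence the polynomial is nonzero.

The $\alpha_k$ and $\beta_k$ are independent of the rectangles, so the polynomial vanishes with probability at most $d^{-\kappa-4}$. Two of the $\beta_k$ coincide with probability at most $d^{-\kappa-4}$. The three failure probabilities sum to at most $d^{-\kappa-1}$. ∎

### B. Proof of Lemma 2

Round $g$ spends $O(g^2)$ operations on interpolation and reduction. It spends $O(bg)$ on forming a candidate, which has at most $g$ nonzero entries, and $O(bg)$ on testing it. As $g\le\sigma$, the round costs $O(bg)$.

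If $\nu_v=0$, the cell is not visited. Let $1\le\nu_v\le g$, and write $\Phi_v=F_0/G_0$ with $\deg F_0<\nu_v=\deg G_0$. The polynomial $FG_0-F_0G$ has degree less than $2g$ and has $2g$ roots. Hence $F/G=\Phi_v$. The candidate consists of the residues of $\Phi_v$, which are the true entries, and it passes the test.

If $\nu_v\le\sigma$, the step therefore accepts a candidate no later than the first round with $g\ge\nu_v$, at total cost $O(b\nu_v)$. If $\nu_v>\sigma$, all rounds together cost $O(b\sigma)=O(b\nu_v)$.

For the last claim, condition on the layout and the rectangles. Consider a cell with at least $2\sigma+1$ inner tasks, and condition on its first $2\sigma$ points, which we may assume distinct. This determines all its candidates. The rational function of a wrong candidate differs from $\Phi_v$, so the two agree at fewer than $d$ points. The last point is independent, and hits one of these with probability at most $d^{-\kappa-5}$. A union bound over at most $d$ cells, each with at most $d$ candidates, completes the proof. ∎

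### C. Proof of Lemma 3

A connected set of $\ell$ vertices is traced by a walk of length $2(\ell-1)$ around a spanning tree. Degrees are at most 6, so there are at most $q\,36^{\ell-1}$ such sets. Each lies in $\mathcal H$ with probability at most $\rho^\ell$. The expected number of connected $\ell$-subsets of $\mathcal H$ is therefore at most
$$q(36\rho)^\ell.\tag{9}$$
Take $\rho_0=e^{-10(\kappa+5)}/36$. By (9), a component with at least $\ell_0$ vertices exists with probability at most $d^{-\kappa-4}$.

**Case 1: $\rho\le d^{-1/4}$.** For large $d$ we have $36\rho\le d^{-1/5}$. By (9), all components have fewer than $5(\kappa+5)$ vertices, except with probability $d^{-\kappa-4}$. Then $\sum_S|S|^2=O(\rho q)$.

**Case 2: $\rho>d^{-1/4}$.** Let $Y$ be the sum of $|S|^2$ over the components with at most $\ell_0$ vertices. By (9),
$$\mathbb EY\le q\sum_{\ell\ge1}\ell^2(36\rho)^\ell=O(\rho q).$$
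Adding a vertex merges at most six components, so replacing one element of $\mathcal H$ changes $Y$ by $O(\ell_0^2)$. Azuma's inequality gives $\mathbb P(Y>\mathbb EY+\rho q)\le\exp(-\Omega(\rho q/\ell_0^4))$. This is at most $d^{-\kappa-4}$, because $\rho q\ge d^{3/4}/(2400b)$.

In both cases the total failure probability is at most $2d^{-\kappa-4}$. ∎

### D. Proof of Lemma 4

The words $u\in[4]^{H-h}$, for $0\le h\le H$, form a rooted tree. The parent $u^+$ of $u$ is obtained by deleting the last letter. Let $W_u$ be the union of the cells of the vertices $(u,z)$, so that $|W_u|=O(2^hb)$. For the root, put $W_{u^+}=\emptyset$.

Attach an inner task to the word of its vertex, and a task on an edge to the word of its lower endpoint. An equation attached to $u$ then involves only the unknowns $x_u$ and $x_{u^+}$, indexed by $W_u$ and $W_{u^+}$.

Process the words in order of increasing level, preserving this property. When $u$ is reached, its children have been processed. So the equations attached to $u$ are the only remaining ones that involve $x_u$.

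If $M$ is invertible, the remaining square system is invertible too. The equations attached to $u$ then number at most $|W_u|+|W_{u^+}|$, and their $x_u$-part has rank $|W_u|$. If either condition fails, stop and report that $M$ is singular. Otherwise compute an invertible row transformation $E_u$ that brings these equations to the form
$$x_u+F_ux_{u^+}=y_u',\qquad F_u'x_{u^+}=y_u''.$$
Set the first group aside and attach the second to $u^+$. If the process never stops early, every unknown has a pivot, so $M$ is invertible.

All matrices at level $h$ have dimensions at most some $k_h=\Theta(2^hb)$. Since $4^Hb\le d$, the elimination costs
$$\sum_h4^{H-h}\,O\big((2^hb)^3\big)=O(8^Hb^3)=O\big((db)^{3/2}\big).\tag{10}$$

The other two conditions for regularity are checked directly. By the count in Appendix C, the connected sets of at most $\ell_0$ vertices can be enumerated through $O(q\,36^{\ell_0})=O(d^{1.36})$ walks. Each left inverse costs $O((\ell_0b)^3)$. This proves the first claim.

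To solve for $p$ right-hand sides, apply the matrices $E_u$ from the leaves upward. Then substitute with the matrices $F_u$ from the root downward. Split the right-hand sides at level $h$ into batches of $k_h$ columns and use Strassen's algorithm. With $\omega=\log_27$, a word at level $h$ costs $O((p/k_h+1)k_h^{\omega})$.

The terms without $p$ are bounded by (10). Since $2^{\omega-1}=7/2$, the others sum to
$$O\Big(p\sum_h4^{H-h}(2^hb)^{\omega-1}\Big)=O\Big(p\,4^Hb^{\omega-1}\sum_h(7/8)^h\Big)=O(p\,d\,b^{\omega-2}).$$
Finally, $\omega-2<0.81$. ∎

### E. Proof of Lemma 5

Since $n\ge\sqrt d$, we have $\varepsilon\ge n^{-1/20}$. For large $d$ it follows that
$$D=O(n^{0.15}),\qquad\theta_\ell\ge n/w_L^2\ge n^{0.85},\qquad p_\ell n\ge n^{0.8}.$$
Call a probability *negligible* if it is $\exp(-n^{\Omega(1)})$. A union over all rows and classes preserves this property.

Fix a row, and let $K_\ell$ be its number of finished workers in class $\ell$. We have $\mathbb EK_0\ge(1+\varepsilon)(1-\varepsilon/4)n\ge(1+\varepsilon/2)n$. By the Chernoff bounds, except with negligible probability,
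$$K_0\ge(1+\varepsilon/4)n,\qquad K_\ell\ge p_\ell n/2\quad(\ell\ge1),\qquad\sum_\ell K_\ell\le3n.$$
Condition on the layouts and on a choice of rows and classes with these properties. The tasks remain independent.

**Class 0.** The number of tasks in a group of size $D'$ is binomial with mean at least $(1+\varepsilon/4)D'$. By the Chernoff bound and Lemma 1, the group is not good with probability at most $\exp(-\varepsilon^2D/50)+D^{-2}$. This is at most $2/D$ for large $c_1$, because $\varepsilon^2D\ge c_1^{2/3}D^{1/3}$.

Large $c_1$ also gives $D\ge32w_0$, so $\mathbb E|U_0|\le2n/D\le\theta_1/2$. Replacing one task affects at most two groups, and so changes $|U_0|$ by at most $4D$. By Azuma's inequality, $|U_0|>\theta_1$ has probability $\exp(-\Omega(\theta_1^2/(nD^2)))$, which is negligible.

**Classes $\ell\ge1$.** Condition on the earlier classes, and suppose that $|U_{\ell-1}|\le\theta_\ell\le n/(2w_\ell)$. For $j\in U_{\ell-1}$, a class-$\ell$ task satisfies $J\cap U_{\ell-1}=\{j\}$ with probability at least
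$$\frac{w_\ell}n\Big(1-\frac{w_\ell|U_{\ell-1}|}n\Big)\ge\frac{w_\ell}{2n}.$$
Therefore
$$\mathbb P(j\in U_\ell)\le\exp(-p_\ell w_\ell/4).\tag{11}$$

Let $\ell<L$. The choice of $w_0$ ensures $\varepsilon w_0/32\ge\ln(16w_0)$. The bound in (11) is then
$$\exp(-2^\ell\varepsilon w_0/32)\le(16w_0)^{-2^\ell}\le\frac1{16\cdot8^\ell w_0}=\frac{\theta_{\ell+1}}{2n}.$$
So $\mathbb E|U_\ell|\le\theta_{\ell+1}/2$. Replacing one class-$\ell$ task changes $|U_\ell|$ by at most 1. By Azuma's inequality, $|U_\ell|>\theta_{\ell+1}$ has negligible probability.

For $\ell=L$, the bound in (11) is at most $\exp(-\varepsilon w_L/32)\le d^{-\kappa-2}$. Summing over all $d$ blocks and adding the negligible terms gives a failure probability of at most $d^{-\kappa}$. ∎

### F. Proof of Theorem 3

Part 2 is the familiar coverage bound for sparse erasure codes [3], [10]. Parts 1 and 3 refine that argument by accounting for the unread results.

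Since $s\ge r$, every $r\times t$ matrix is a product $A^{\intercal}B$. Choose $C$ so that each block has $\zeta$ nonzero entries and different blocks use disjoint positions. This is possible because $\zeta d\le rt/d$. A task of weight $w$ then returns exactly $\zeta w$ nonzero entries. If $Y$ is the total weight of the results read, then $\mathbb EY=Td$.

When the master succeeds, the rows that it read have rank $d$. Otherwise we could add a nonzero kernel vector to $C$ at one position without changing anything it read. With the same random choices, it would then output a wrong matrix for the modified input. So on success $Y\ge d$, and at most $\Delta$ finished results are unread. In particular $T\ge1-1/d\ge1/2$.

Fix $w>0$, and call a task *light* if its weight is at most $w$. Let $\lambda d$ be the expected total weight of the finished light tasks. Let $Z$ count the blocks that occur in no finished light task. We first show that
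$$\mathbb EZ/d\ge e^{-4\lambda}-1/d.\tag{12}$$
Fix the coefficients of all $N$ workers, and consider a block that occurs in $c$ light tasks. If $c\le N/4$, it is counted in $Z$ with probability
$$\prod_{i=0}^{K-1}\Big(1-\frac c{N-i}\Big)\ge\Big(1-\frac{2c}N\Big)^K\ge e^{-4cK/N}.$$
If $c>N/4$, then $e^{-4cK/N}<e^{-K}\le1/d$. In both cases the probability is at least $e^{-4cK/N}-1/d$. The mean of $cK/N$ over the blocks and the coefficients is $\lambda$, so Jensen's inequality gives (12).

Put $\eta=(\Delta+2)/d$. The finished light tasks have total weight at most $Y+\Delta w$ on success, and at most $2dw$ on failure. Hence
$$\lambda\le T+\eta w.\tag{13}$$

On success, the $Z$ columns of $M$ missed by the light tasks are independent. So there are at least $Z$ finished tasks that are not light. At most $Y/w$ of them are read, and at most $\Delta$ are unread. On failure, $Z\le d$. Thus $\mathbb EZ\le Td/w+\Delta+1$, and (12) and (13) give
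$$e^{-4(T+\eta w)}\le T/w+\eta.$$
Taking $w=T/\eta$ gives $e^{-8T}\le2\eta$, which proves part 1.

Finally, take $w=w_{\max}$, so that every task is light. The value $w_{\max}=d$ is always admissible. Then $Z=0$ on success, so $\mathbb EZ\le1$, and (12) gives $\lambda\ge\frac14\ln(d/2)$. The expected average weight is $\lambda d/K\ge\lambda/2$, which proves part 2. Part 3 follows from (13). ∎
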